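# A Short Proof of the Regret Bounds for Gradual Variations

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online convex optimization when the loss functions change gradually, as measured by their deviation $D$. Chiang et al. (2012) showed that the regret can be kept to $O(\sqrt D)$ for linear and smooth convex losses, $O(\sqrt{D\ln N})$ for $N$ experts, and $O(N\ln D)$ for smooth strictly convex losses in dimension $N$. We derive all of these bounds from one elementary inequality. Summing it over the rounds gives the square-root bounds, in a known way. Our main observation is that exponentiating it, and averaging over a Gaussian center of the regularizer, gives the logarithmic bound. This proof uses no Newton step, no determinant potential and no cancellation of movement terms, and it does not assume smoothness. For portfolio management with returns at least $\delta$, it also removes a factor $1/\delta^2$ from the regret.

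**Keywords:** Online Learning, Regret, Deviation, Exp-Concavity.

## 1. Introduction

Online convex optimization is a game of $T$ rounds over a convex set $\mathcal X\subseteq\mathbb R^N$. In round $t$ a player commits to a point $x_t\in\mathcal X$, is shown a convex function $f_t$, and pays $f_t(x_t)$. The regret is the amount by which the total payment exceeds that of the best fixed point. With the other parameters held constant, the worst-case regret is of order $\sqrt T$ for convex losses (Zinkevich, 2003) and $N\ln T$ for exp-concave losses (Cover, 1991; Hazan et al., 2007).

Chiang et al. (2012) showed that $T$ can be replaced in these bounds by the $L_p$-deviation

$$D_p=\sum_{t=1}^T\max_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_p^2,\qquad f_0=0. \tag{1}$$

Their main result has four parts. The regret is $O(\sqrt{D_2})$ for linear losses (their Theorem 8), $O(\sqrt{D_\infty\ln N})$ for expert advice (Theorem 10), and $O(\sqrt{D_2})$ for sufficiently smooth convex losses (Theorem 11). For $\beta$-convex losses whose gradients are $\lambda$-Lipschitz and bounded by $\gamma$, with $\beta\le1$ and $\lambda,D_2\ge1$, it is $O(\beta\gamma^2+(N/\beta)\ln(\lambda ND_2))$ (Theorem 15).

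The square-root bounds now have short proofs within optimistic online learning (Rakhlin and Sridharan, 2013; Joulani et al., 2017; Orabona, 2019). It is also known that they need no smoothness if the whole previous loss function serves as the prediction of the next one (Jacobsen and Cutkosky, 2022; Chen et al., 2024).

The logarithmic bound has remained the hard part. The proofs we know, including that of Chen et al. (2024), take four steps:

1. Run an optimistic algorithm in a changing matrix norm, and pay for the changes with the curvature of the losses.
2. Bound the prediction errors by a log-determinant.
3. Use smoothness to split those errors into the deviation and the movement of the player.
4. Cancel the movement against negative terms saved earlier.

Yan et al. (2024) found an alternative to the last two steps, and Yu and Zhao (2026) found a simple general source of negative terms. Both still use an optimistic online Newton step for this class of losses.

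In this paper, we prove all four bounds without any of these steps. First, we obtain regret $\sqrt{D_2}$ for linear and general convex losses, and $\sqrt{2D_\infty\ln N}$ for expert advice. This part is the known optimistic argument in compact form. Next, we show that the same inequality gives regret

$$\frac1{2\beta}+\frac{N+2}{4\beta}\ln\left(2+8\beta^2D_2\right)$$

for $\beta$-convex losses. Neither $\lambda$ nor $\gamma$ appears, and the algorithm needs to know only $\beta$. To our knowledge, this derivation is new. Finally, we apply the result to portfolio management.

We work in the protocol of Chiang et al., in which the player receives the function $f_t$. For nonlinear losses, however, our algorithms differ from theirs and cost more to run, since they use the whole function where theirs use one gradient. So that the guarantees for their particular algorithms are covered too, Appendix A proves them from the same basic lemma. There the saving is limited to the one-round analysis, and the four steps above remain.

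The idea behind the logarithmic bound is the following. The classical way to get regret $N\ln T$ is to average points $v$ with weights $e^{-\alpha F(v)}$, where $F$ is the cumulative loss (Cover, 1991; Blum and Kalai, 1999; Hazan et al., 2007). The term $\ln T$ arises because the peak of this weight narrows as $T$ grows. We replace $F$ by its Moreau envelope $\min_x\{F(x)+\|x-v\|_2^2/(2\eta)\}$. The peak then has width at least of order $\sqrt{\eta/\alpha}$, whatever $T$ is. Moreover, the envelope can be attained online, up to an additive $\eta D_2/2$, by a regularized leader centered at $v$. We therefore average these leaders instead of their centers. For constant $\alpha$, the regret is of order $N\ln(1/\eta)+\eta D_2$, and it remains to choose $\eta$.

## 2. Preliminaries

As in Chiang et al. (2012), $\mathcal X$ is a nonempty closed convex subset of the Euclidean unit ball, and the losses are convex and differentiable on $\mathcal X$. We write $F_t=f_1+\dots+f_t$, with $F_0=f_0=0$, and we let $\pi$ minimize $F_T$ over $\mathcal X$. The regret of the points $x_1,\dots,x_T$ is $\sum_t f_t(x_t)-F_T(\pi)$.

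Given a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, put

$$d_t=\max_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_*.$$

By the mean value theorem, $f_t-f_{t-1}$ is $d_t$-Lipschitz on $\mathcal X$. The sum $\sum_t d_t^2$ equals $D_2$ when $\|\cdot\|$ is the $L_2$-norm, and $D_\infty$ when it is the $L_1$-norm.

A function $G$ is *$(1/\eta)$-strongly convex* if, for all $x,y\in\mathcal X$ and $s\in[0,1]$,

$$G((1-s)x+sy)\le(1-s)G(x)+sG(y)-\frac{s(1-s)}{2\eta}\|y-x\|^2.$$

Adding a convex function preserves this property. If $x$ minimizes $G$ over $\mathcal X$, the left side is at least $G(x)$, so dividing by $s$ and letting $s\to0$ gives

$$G(y)\ge G(x)+\frac1{2\eta}\|y-x\|^2\qquad\text{for all }y\in\mathcal X. \tag{2}$$

We use two notions of curvature. The first is what Chiang et al. mean by strict convexity.

**Definition 1** *Let $\alpha,\beta>0$. A function $f$ is $\beta$-convex if, for all $x,y\in\mathcal X$,*

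$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\beta\langle\nabla f(y),x-y\rangle^2.$$

*It is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave on $\mathcal X$.*

The following relation between them is folklore.

**Proposition 2** *Every $\beta$-convex function is $2\beta$-exp-concave.*

**Proof** Let $h=e^{-2\beta f}$, $w=(x+y)/2$ and $z=2\beta\langle\nabla f(w),x-w\rangle$. Applying $\beta$-convexity at $w$ gives

$$\tfrac12\left(h(x)+h(y)\right)\le h(w)\,e^{-z^2/2}\cosh z\le h(w).$$

Thus $h$ is midpoint concave. Being continuous, it is concave. ∎

## 3. Meta Algorithm

The parameter of our algorithm is a continuous, $(1/\eta)$-strongly convex function $\mathcal R$ on $\mathcal X$. The algorithm follows the regularized leader, with the latest loss counted twice. It is an instance of optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013; Orabona, 2019).

> **Algorithm 1** LEADER($\mathcal R$)
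>
> In round $t$, play $x_t=\arg\min_{x\in\mathcal X}\left\{\mathcal R(x)+F_{t-1}(x)+f_{t-1}(x)\right\}$, and then receive $f_t$.

The analysis rests on the fact that the minimizer of a strongly convex function stays nearly optimal after a Lipschitz perturbation.

**Lemma 3** *Let $x$ minimize a $(1/\eta)$-strongly convex function $G$ over $\mathcal X$, and let $g$ be $d$-Lipschitz. Then $(G+g)(x)\le(G+g)(y)+\eta d^2/2$ for every $y\in\mathcal X$.*

**Proof** With $r=\|y-x\|$, inequality (2) gives $(G+g)(x)-(G+g)(y)\le dr-r^2/(2\eta)\le\eta d^2/2$. ∎

All of our regret bounds come from the next inequality.

**Lemma 4** *Let $m_t=\min_{x\in\mathcal X}\{\mathcal R(x)+F_t(x)\}$. Then* LEADER($\mathcal R$) *satisfies*

$$f_t(x_t)\le m_t-m_{t-1}+\frac\eta2d_t^2.$$

**Proof** Take $G=\mathcal R+F_{t-1}+f_{t-1}$ and $g=f_t-f_{t-1}$ in Lemma 3. Since $G+g=\mathcal R+F_t$, we get $m_{t-1}+f_t(x_t)\le(\mathcal R+F_t)(x_t)\le m_t+\eta d_t^2/2$. ∎

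Summing over $t$ and using $m_T\le\mathcal R(\pi)+F_T(\pi)$, we obtain

$$\sum_{t=1}^Tf_t(x_t)-F_T(\pi)\le\mathcal R(\pi)-\min_{\mathcal X}\mathcal R+\frac\eta2\sum_{t=1}^Td_t^2. \tag{3}$$

In Sections 4 and 5 we tune $\eta$ using the deviation, or any positive upper bound on it, as Chiang et al. do. Section 6 needs no such knowledge.

## 4. Linear Loss Functions

Here we identify each loss with its gradient, so that $f_t$ and $F_t$ are vectors.

### 4.1. Online Linear Optimization Problem

We use the $L_2$-norm and

- $\mathcal R(x)=\frac1{2\eta}\|x\|_2^2$, with $\eta=1/\sqrt{D_2}$.

The point $x_t$ is then the Euclidean projection of $-\eta(F_{t-1}+f_{t-1})$ onto $\mathcal X$.

**Theorem 5** *For linear losses with $L_2$-deviation $D_2$, this algorithm has regret at most $\sqrt{D_2}$.*

**Proof** The right side of (3) is at most $1/(2\eta)+\eta D_2/2=\sqrt{D_2}$. ∎

### 4.2. Prediction with Expert Advice

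Let $\mathcal X$ be the probability simplex, with $N\ge2$. We use the $L_1$-norm and

- $\mathcal R(x)=\frac1\eta\sum_ix(i)\ln x(i)$, with $\eta=\sqrt{2(\ln N)/D_\infty}$.

Then $x_t(i)$ is proportional to $e^{-\eta(F_{t-1}(i)+f_{t-1}(i))}$, which is the update of Chiang et al. for this problem.

**Theorem 6** *For losses with $L_\infty$-deviation $D_\infty$, this algorithm has regret at most $\sqrt{2D_\infty\ln N}$.*

**Proof** The second derivative of $\eta\mathcal R$ in a direction $u$ is $\sum_iu(i)^2/x(i)$, which is at least $\|u\|_1^2$ by Cauchy–Schwarz. So $\mathcal R$ is $(1/\eta)$-strongly convex. Its values lie in $[-(\ln N)/\eta,0]$, and hence (3) is at most $(\ln N)/\eta+\eta D_\infty/2$. ∎

## 5. General Convex Loss Functions

Section 3 did not use linearity, so we keep the choice of $\mathcal R$ and $\eta$ from Section 4.1.

**Theorem 7** *For convex losses with $L_2$-deviation $D_2$,* LEADER($\mathcal R$) *has regret at most $\sqrt{D_2}$.*

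**Proof** Again (3) is at most $1/(2\eta)+\eta D_2/2$. ∎

Smoothness is not needed because Lemma 4 never compares gradients taken at different points. Chiang et al. argue that smoothness is necessary, but their argument concerns players that query a bounded number of gradients per round.

## 6. Strictly Convex Loss Functions

By Proposition 2, it is enough to treat $\alpha$-exp-concave losses. For each $v\in\mathbb R^N$, consider the copy of LEADER with the $L_2$-norm and

- $\mathcal R(x)=\frac1{2\eta}\|x-v\|_2^2$.

Write $x_t(v)$ for its point and $m_t(v)$ for the minimum in Lemma 4. Both are continuous in $v$. Our algorithm averages these copies.

> **Algorithm 2** AVERAGE($\eta$)
>
> In round $t$, with $v$ a standard Gaussian vector in $\mathbb R^N$, play
>
> $$y_t=\frac{\mathbb E\left[e^{-\alpha m_{t-1}(v)}\,x_t(v)\right]}{\mathbb E\left[e^{-\alpha m_{t-1}(v)}\right]}.$$

We analyze it by the usual exponential weights argument (Vovk, 1990; Kivinen and Warmuth, 1999), in the following form.

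**Lemma 8** *Let the losses be $\alpha$-exp-concave and let $\theta$ be a random index. Suppose that $x_t(\theta)\in\mathcal X$ and $L_t(\theta)\in\mathbb R$ are measurable, that $L_0\ge0$, and that for some numbers $\varepsilon_t$,*

$$f_t(x_t(\theta))\le L_t(\theta)-L_{t-1}(\theta)+\varepsilon_t.$$

*Put $Z_t=\mathbb E\,e^{-\alpha L_t(\theta)}$ and $y_t=\mathbb E[e^{-\alpha L_{t-1}(\theta)}x_t(\theta)]/Z_{t-1}$. Then*

$$\sum_{t=1}^Tf_t(y_t)\le-\frac1\alpha\ln Z_T+\sum_{t=1}^T\varepsilon_t.$$

**Proof** The hypotheses bound each $L_t$ from below, so $0<Z_t<\infty$ and $y_t\in\mathcal X$. By Jensen's inequality for the concave function $e^{-\alpha f_t}$,

$$Z_t\le e^{\alpha\varepsilon_t}\,\mathbb E\left[e^{-\alpha L_{t-1}(\theta)}e^{-\alpha f_t(x_t(\theta))}\right]\le e^{\alpha\varepsilon_t}Z_{t-1}e^{-\alpha f_t(y_t)}.$$

Multiply over $t$ and use $Z_0\le1$. ∎

The hypothesis of Lemma 8 has exactly the form of Lemma 4. This gives the logarithmic bound.

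**Theorem 9** *There is an online algorithm, given only $\alpha$, whose regret on $\alpha$-exp-concave losses with $L_2$-deviation $D_2$ is at most*

$$\frac1\alpha+\frac{N+2}{2\alpha}\ln\left(2+2\alpha^2D_2\right).$$

*For $\beta$-convex losses, this holds with $\alpha=2\beta$.*

**Proof** By Lemma 4, we may apply Lemma 8 to AVERAGE($\eta$), with $\theta=v$, $L_t=m_t$ and $\varepsilon_t=\eta d_t^2/2$. Put $c=\alpha/\eta$. Since $m_T(v)\le F_T(\pi)+\|\pi-v\|_2^2/(2\eta)$, completing the square in the Gaussian integral gives

$$e^{\alpha F_T(\pi)}Z_T\ge\mathbb E\,e^{-\frac c2\|\pi-v\|_2^2}=(1+c)^{-N/2}e^{-\frac{c\|\pi\|_2^2}{2(1+c)}}\ge(1+c)^{-N/2}e^{-1/2}.$$

The regret of AVERAGE($\eta$) is therefore at most

$$\frac N{2\alpha}\ln\left(1+\frac\alpha\eta\right)+\frac1{2\alpha}+\frac{\eta D_2}2. \tag{4}$$

If $D_2$ is known, the choice $\eta=1/(\alpha D_2)$ finishes the proof.

Otherwise we apply Lemma 8 once more. Let the index be $k\ge1$ with probability $2^{-k}$. Let $x_t(k)$ and $L_t(k)$ be the point and the cumulative loss of AVERAGE($\alpha/(2^k-1)$), and let $\varepsilon_t=0$. Since $Z_T\ge2^{-k}e^{-\alpha L_T(k)}$, the resulting algorithm loses at most $(\ln2^k)/\alpha$ more than copy $k$. By (4), its regret is at most

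$$\frac{N+2}{2\alpha}\ln2^k+\frac1{2\alpha}+\frac{\alpha D_2}{2(2^k-1)}$$

for every $k$. Take the least $k\ge1$ with $2^k-1\ge\alpha^2D_2$. Then $2^k\le2+2\alpha^2D_2$, and the last term is at most $1/(2\alpha)$. The claim for $\beta$-convex losses follows from Proposition 2. ∎

Three remarks are in order. First, for $\beta\le1\le D_2$ the bound is $O((N/\beta)\ln(2D_2))$. This gives the regret bound in Theorem 15 of Chiang et al., without its assumptions on $\lambda$ and $\gamma$ and without the terms that involve them.

Second, $m_t(v)$ is convex in $v$, being a partial minimum of a jointly convex function. So AVERAGE takes a mean under a log-concave density, and evaluating $m_t(v)$ or $x_t(v)$ is a convex program. The mean can thus be approximated by log-concave sampling (Lovász and Vempala, 2007), as for Cover's algorithm. If the gradients are bounded by $\gamma$, then $D_2\le4\gamma^2T$, and only $O(\ln(2+\alpha\gamma T))$ values of $k$ are needed. We do not analyze the running time further.

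Third, Gaussian priors and mixtures over learning rates are standard tools (van der Hoeven et al., 2018; van Erven and Koolen, 2016). What we add is to place the prior on the center of the regularizer and to weight the centers by $m_t$.

We finish with portfolio management. Here $\mathcal X$ is the simplex and $f_t(x)=-\ln\langle r_t,x\rangle$, with returns $r_t\in[\delta,1]^N$. Let $D=\sum_t\|r_t-r_{t-1}\|_2^2$, where $r_0=0$. Corollary 16 of Chiang et al. gives regret $O((N/\delta^2)\ln(ND/\delta))$. We show that $\delta$ need only appear inside the logarithm.

**Corollary 10** *Portfolio management admits an online algorithm with regret at most $1+\frac{N+2}2\ln(2+8ND/\delta^4)$.*

**Proof** The function $e^{-f_t}$ is linear, so we may take $\alpha=1$. We have $d_1\le\|r_1\|_2/\delta$, and for $t\ge2$,

$$\nabla f_{t-1}(x)-\nabla f_t(x)=\frac{r_t-r_{t-1}}{\langle r_t,x\rangle}-\frac{\langle r_t-r_{t-1},x\rangle\,r_{t-1}}{\langle r_t,x\rangle\langle r_{t-1},x\rangle}.$$

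This vector has norm at most $(2\sqrt N/\delta^2)\|r_t-r_{t-1}\|_2$. Hence $D_2\le4ND/\delta^4$, and Theorem 9 applies. ∎

## Appendix A. Proofs for the Algorithms of Chiang et al.

Nothing above depends on this appendix. The expert algorithm of Chiang et al. was analyzed in Section 4.2. Their other algorithms start from a point $z_1\in\mathcal X$ and $\ell_0=0$, and use positive definite matrices $H_t$. Writing $\|x\|_H^2=x^\top Hx$, they play $x_t$, observe $\ell_t=\nabla f_t(x_t)$ and compute $z_{t+1}$, where

$$x_t=\arg\min_{x\in\mathcal X}\left\{\langle\ell_{t-1},x\rangle+\tfrac12\|x-z_t\|_{H_t}^2\right\},\qquad z_{t+1}=\arg\min_{x\in\mathcal X}\left\{\langle\ell_t,x\rangle+\tfrac12\|x-z_t\|_{H_t}^2\right\}.$$

One application of Lemma 3 replaces their Lemmas 4–6 and Propositions 7, 17 and 18. The remaining steps follow their argument, with the determinant estimate of Hazan et al. (2007).

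### A.1. One Round

Let $u_t=\ell_t-\ell_{t-1}$ and $s_t=\|u_t\|_{H_t^{-1}}^2$. Let $\Phi$ be the objective that defines $z_{t+1}$. The point $x_t$ minimizes $\Phi-\langle u_t,\cdot\rangle$. So Lemma 3 and (2), in the norm $\|\cdot\|_{H_t}$, give for every $y\in\mathcal X$

$$\Phi(x_t)\le\Phi(z_{t+1})+\tfrac12s_t\le\Phi(y)-\tfrac12\|y-z_{t+1}\|_{H_t}^2+\tfrac12s_t.$$

Taking $y=x_t$ gives

$$\|x_t-z_{t+1}\|_{H_t}^2\le s_t. \tag{5}$$

Taking $y=\pi$ and adding half of (5) gives

$$\langle\ell_t,x_t-\pi\rangle\le s_t+\tfrac12\left(\|\pi-z_t\|_{H_t}^2-\|\pi-z_{t+1}\|_{H_t}^2-\|x_t-z_t\|_{H_t}^2-\|x_t-z_{t+1}\|_{H_t}^2\right). \tag{6}$$

Assume from now on that the gradients are $\lambda$-Lipschitz, and put $E=\sum_t(\|x_t-z_t\|_2^2+\|x_t-z_{t+1}\|_2^2)$. With $d_t$ taken in the $L_2$-norm, we have $\|u_1\|_2\le d_1$, and $\|u_t\|_2\le d_t+\lambda(\|x_t-z_t\|_2+\|z_t-x_{t-1}\|_2)$ for $t\ge2$. Hence

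$$\sum_{t=1}^T\|u_t\|_2^2\le2D_2+4\lambda^2E. \tag{7}$$

### A.2. Linear and General Convex Losses

Here $H_t=I/\eta$. By convexity, (6) and (7), the regret is at most

$$\frac2\eta+\eta\left(2D_2+4\lambda^2E\right)-\frac E{2\eta}\le\frac2\eta+2\eta D_2\qquad\text{whenever }8\eta^2\lambda^2\le1.$$

With $\eta=1/\sqrt{D_2}$, this is $4\sqrt{D_2}$ for all $\lambda\le\sqrt{D_2/8}$. This proves their Theorem 8, where $\lambda=0$, and their Theorem 11. The latter is printed with the condition $\lambda\le1/\sqrt{8D_2}$. The condition used here is the one their proof requires, and the printed one implies it when $D_2\ge1$.

### A.3. Strictly Convex Losses

Here the losses are $\beta$-convex, $\|\ell_t\|_2\le\gamma$, and $H_t=(1+\beta\gamma^2)I+\beta\sum_{\tau<t}\ell_\tau\ell_\tau^\top$. From $\beta\ell_t\ell_t^\top\preceq H_t$ and (5),

$$\tfrac12\|\pi-z_{t+1}\|_{H_{t+1}}^2-\tfrac12\|\pi-z_{t+1}\|_{H_t}^2=\tfrac\beta2\langle\ell_t,\pi-z_{t+1}\rangle^2\le\beta\langle\ell_t,\pi-x_t\rangle^2+s_t.$$

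Add this to (6) and sum over $t$. By $\beta$-convexity and $H_t\succeq I$, the regret is at most

$$2(1+\beta\gamma^2)+2\sum_{t=1}^Ts_t-\frac E2. \tag{8}$$

Let $K_t=I+\frac\beta4\sum_{\tau\le t}u_\tau u_\tau^\top$. Since $u_\tau u_\tau^\top\preceq2\ell_\tau\ell_\tau^\top+2\ell_{\tau-1}\ell_{\tau-1}^\top$ and $\ell_t\ell_t^\top\preceq\gamma^2I$, we have $K_t\preceq H_t$. Therefore

$$\frac\beta4s_t\le\frac\beta4u_t^\top K_t^{-1}u_t=1-\frac{\det K_{t-1}}{\det K_t}\le\ln\frac{\det K_t}{\det K_{t-1}}.$$

Put $C=1+\beta D_2/2+16N\lambda^2$. By (7), every eigenvalue of $K_T$ is at most $C+\beta\lambda^2E$, so

$$2\sum_{t=1}^Ts_t\le\frac{8N}\beta\ln\left(C+\beta\lambda^2E\right)\le\frac{8N}\beta\ln C+\frac{8N\lambda^2}CE\le\frac{8N}\beta\ln C+\frac E2.$$

By (8), the regret is at most $2+2\beta\gamma^2+\frac{8N}\beta\ln\left(1+\beta D_2/2+16N\lambda^2\right)$, which proves their Theorem 15. ∎
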